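\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Exact Rank Tests for Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized rank test for equality of the $c$ marginal distributions of $n$ independent random vectors. Its rejection probability under the null hypothesis is exactly $\alpha$, for all $n$, all $c$ and all dependence structures within the vectors. Under a nondegeneracy condition, for continuous marginals and a class of alternatives which includes the local ones, the test is asymptotically equivalent to the Kruskal--Wallis test calibrated with the true copulas. This holds for arbitrary copulas if $c=o(n)$, and for independent samples if $c=o(n^2)$. The order $n^2$ is sharp: if $c/n^2\to\infty$, no test which is valid for all copulas matches the power of the classical test. The proof rests on a general result for independent vectors in the unit ball of a Hilbert space. A regularized sign change test can be altered by at most $\eps$, at every data set, so that it has exact size as soon as the vectors have mean zero. No symmetry is needed.
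\end{abstract}

\section{Distribution-free tests without exchangeability}\label{sec:1}

A test is \emph{similar} of size $\alpha$ if it rejects with probability exactly $\alpha$ under every distribution of the null hypothesis. The classical rank tests have this property because their null distributions are invariant under a group of permutations. In this note we show that the property can be kept, at no asymptotic cost in power, in a problem where the invariance is lost.

Let $\mathbf X_i=(X_{i1},\dots,X_{ic})$, $1\le i\le n$, be independent random vectors with marginal distributions $F_1,\dots,F_c$, $c\ge2$. Each vector may have its own copula. The dependent $c$-sample problem is to test
\begin{equation*}
H_0:\ F_1=\dots=F_c .
\end{equation*}
If $\bar R_j$ denotes the mean midrank of the $j$-th sample among all $N=nc$ observations, the Kruskal--Wallis statistic \cite{KW} is
\begin{equation*}
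F_n^{KW}=\frac{12n}{N(N+1)}\sum_{j=1}^c\Big(\bar R_j-\frac{N+1}{2}\Big)^2 .
\end{equation*}
Its null distribution depends on $n$ unknown copulas. Denker and Tabacu \cite{DT} drew attention to the lack of a test for this problem that needs no additional assumptions. They proposed to estimate the critical value by logarithmic averaging. Their justification is asymptotic, for fixed $c$ and convergent averages of the covariance matrices.

Let us recall what else is known. Hypotheses on marginal distributions in repeated measures designs were formulated in \cite{AA}, and the asymptotic theory of their rank statistics is developed in \cite{BD,BMP}. For fixed $c$, studentized permutation tests \cite{KP} and the wild bootstrap with random signs \cite{FKP} are asymptotically valid without exchangeability; see \cite{DKAS} for recent work on randomization. In high dimension there are limit theorems for quadratic statistics \cite{CQ} and for rank statistics \cite{KH}, and \cite{WX} justifies sign changes asymptotically for general covariance matrices. These results do not give the level at a fixed $n$ under $H_0$ alone.

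Finite sample guarantees are known for related problems. For an unrestricted mean they allow only trivial tests \cite{BS}, but for a bounded real mean \cite{RW} gives conservative intervals which are asymptotically efficient. For efficient finite sample procedures under a sub-Gaussian assumption see \cite{RM}. Tests by betting \cite{SR} control the level through a supermartingale and are in general conservative. Finally, Hoeffding \cite{HOE} described the unbiased estimators of zero in families defined by moment constraints. They have the form (\ref{eq:L}) below. Our task is to find such an estimator which turns into a powerful test when $\alpha$ is added, and so in particular stays between $-\alpha$ and $1-\alpha$ at every data set.

We obtain a randomized rank test which is similar under $H_0$ with no condition on $n$, $c$, ties or copulas. For the power we assume continuous marginals, alternatives satisfying (\ref{eq:alt}), and an average Spearman correlation bounded away from one. Then the test is asymptotically equivalent to the Kruskal--Wallis test of a statistician who knows all copulas, provided $c=o(n)$. For independent samples it is equivalent to the classical test in the larger range $c=o(n^2)$. No valid test has this property when $c/n^2\to\infty$. Tests whose level rests on a supermartingale along the vectors already fail when $c/(n\ln c)\to\infty$. The construction is explicit, but its constants are large, and we make no claim about the power at small sample sizes.

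Section \ref{sec:2} contains the general theorem on sign change tests. It is applied to the $c$-sample problem in Section \ref{sec:3}, and Section \ref{sec:4} gives the two lower bounds. The lemmas used in these sections are proved in Section \ref{sec:5}.

\section{An exact version of the sign change test}\label{sec:2}

We first fix the notation. Let $\mathbb B$ be the closed unit ball of a separable real Hilbert space. For an $n$-tuple of vectors $x=(x_1,\dots,x_n)$ put $h_{ik}=\la x_i,x_k\ra$ for $i\ne k$, put $h_{ii}=0$, and define
\begin{equation*}
U=\sum_{i<k}h_{ik},\qquad V=\sum_{i<k}h_{ik}^2,\qquad A_i=\sum_kh_{ik},\qquad Q=\sum_iA_i^2 .
\end{equation*}
For $e\in\{-1,1\}^n$ write $ex=(e_1x_1,\dots,e_nx_n)$, and let $E^*$ be the expectation over independent fair signs $e_i$. The sign change test compares $U(x)$ with the values $U(ex)$, or equivalently $\|\sum x_i\|^2$ with the values $\|\sum e_ix_i\|^2$. We use a regularized form of it.

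Let $\alpha\in(0,1)$, $\eps\in(0,1]$ and $\lambda\ge2^{11}$. Put $\alpha_*=\min(\alpha,1-\alpha)$, $K=12/(\alpha_*\eps)$ and
\begin{equation*}
\sigma=(V+\lambda^2)^{1/2},\qquad T=U/\sigma,\qquad Z=Q/\sigma^2 .
\end{equation*}
Let $\Psi$ be the standard Cauchy distribution function, and define the critical value $q=q(x)$ by
\begin{equation}\label{eq:q}
E^*\Psi\Big(\frac{q-T(ex)}{\eps}\Big)=1-\alpha .
\end{equation}
Both $\sigma$ and $q$ are invariant under sign changes. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The regularized sign change test rejects with probability
\begin{equation}\label{eq:psi}
\psi(x)=1-\zeta(T/K)\,\zeta(Z/K)\,\Psi\Big(\frac{q-T}{\eps}\Big).
\end{equation}
Apart from the smoothing, it rejects when $T>q$ or when $|T|$ or $Z$ is exceptionally large.

\begin{theorem}\label{theo:exact}
For every $\alpha$ and $\eps$ there is $\lambda=\lambda(\alpha,\eps)\ge1/\eps$ with the following property. For every $n$ and every separable real Hilbert space there is a continuous function $\varphi:\mathbb B^n\to[0,1]$ such that\\
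(a) $E\varphi(\xi_1,\dots,\xi_n)=\alpha$ whenever $\xi_1,\dots,\xi_n$ are independent, take values in $\mathbb B$ and have mean zero;\\
(b) $|\varphi(x)-\psi(x)|\le\eps$ for every $x\in\mathbb B^n$.
\end{theorem}

\begin{remark}{\rm The vectors need not be symmetric or identically distributed, and nothing is assumed about their covariances. In particular, the rejection probability of $\psi$ itself lies in $[\alpha-\eps,\alpha+\eps]$ for all such vectors, in every dimension and at every sample size.}
\end{remark}

\begin{proof}
Let $x^{(i)}$ be $x$ with $x_i$ replaced by $0$. Let $\mathcal L$ be the linear space of all functions
\begin{equation}\label{eq:L}
x\mapsto\sum_{i=1}^n\la a_i(x^{(i)}),x_i\ra
\end{equation}
with bounded continuous vector-valued $a_i$. Every element of $\mathcal L$ has expectation zero under the assumptions of (a). Also, $\mathcal L$ is preserved by the substitutions $x\mapsto ex$.

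Put $G=1-\psi$. Let $\bar x^i$ be $x$ with $x_i$ replaced by $-x_i$, and let $D_iG(x)=\frac12(G(x)-G(\bar x^i))$. By Lemma \ref{lem:key} there are $\ell_1,\dots,\ell_n\in\mathcal L$ with
\begin{equation}\label{eq:key}
\sup_{x\in\mathbb B^n}\ \sum_{i=1}^n|D_iG(x)-\ell_i(x)|\le C(\alpha,\eps)\,\lambda^{-1/10}.
\end{equation}
Let $E_u$ be the expectation over independent signs with mean $u\in[0,1]$. Then $E_1G(ex)=G(x)$ and $E_0=E^*$. Differentiating in $u$ gives
\begin{equation*}
G(x)-E^*G(ex)=\int_0^1E_u\sum_ie_i\,(D_iG)(ex)\,du .
\end{equation*}
Hence the function
\begin{equation*}
L(x)=\int_0^1E_u\sum_ie_i\,\ell_i(ex)\,du,
\end{equation*}
which belongs to $\mathcal L$, differs from $G(x)-E^*G(ex)$ by at most the bound in (\ref{eq:key}).

Since $E^*T(ex)^2\le1$ and $E^*Z(ex)=2V/\sigma^2\le2$, Markov's inequality and (\ref{eq:q}) give $|E^*G(ex)-(1-\alpha)|\le3/K=\alpha_*\eps/4$. Choose $\lambda\ge\max(2^{11},1/\eps)$ so that the bound in (\ref{eq:key}) is at most $\alpha_*\eps/4$. Then $|\alpha-L-\psi|\le\alpha_*\eps/2$ everywhere. Therefore
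\begin{equation*}
\varphi=\alpha-\Big(1-\frac\eps2\Big)L=\frac\eps2\,\alpha+\Big(1-\frac\eps2\Big)(\alpha-L)
\end{equation*}
takes values in $[0,1]$ and satisfies (a) and (b).
\end{proof}

From now on $\alpha$ is fixed and $\lambda=\lambda(\alpha,\eps)$. In asymptotic statements $n\to\infty$, and the space, the distributions and $\eps$ may depend on $n$. The next theorem says that $\varphi$ behaves like the test which uses the true critical value of $U$.

\begin{theorem}\label{theo:power}
Let $\xi_1,\dots,\xi_n$ be independent, with values in $\mathbb B$ and an arbitrary common mean $\mu$. Put $Y_i=\xi_i-\mu$ and $s^2=\Var U(Y)$, and let $u_\alpha$ be the $(1-\alpha)$-quantile of $U(Y)$. If $\eps\to0$ and $s/\lambda\to\infty$, then
\begin{equation*}
E\big|\varphi(\xi)-\mathbb I(U(\xi)>u_\alpha)\big|\to0 .
\end{equation*}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:pert} with $I=\emptyset$, $\eta_i=0$ and $\mu'=\mu$, and use Theorem \ref{theo:exact}(b).
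\end{proof}

\section{Example: $c$ samples with arbitrary copulas}\label{sec:3}

We return to the model of Section \ref{sec:1}. Let $\Pi$ be the orthogonal projection of $\mathbb R^c$ onto the vectors with coordinate sum zero. For a bounded measurable function $f$ put
\begin{equation*}
\xi_f(\mathbf X_i)=c^{-1/2}\,\Pi\big(f(X_{i1}),\dots,f(X_{ic})\big).
\end{equation*}
This vector has norm at most $1/2$ if $0\le f\le1$. Under $H_0$ it has mean zero, whatever the copula. Define
\begin{equation*}
H_k(y)=\frac1c\sum_{j=1}^c\Big(\mathbb I(X_{kj}<y)+\frac12\mathbb I(X_{kj}=y)\Big),\quad
\widehat H=\frac1n\sum_{k=1}^nH_k,\quad H=\frac1c\sum_{j=1}^cF_j .
\end{equation*}
The midrank of $X_{ij}$ is $N\widehat H(X_{ij})+\frac12$, and therefore
\begin{equation}\label{eq:KW}
F_n^{KW}=\frac{12c^2}{N+1}\,\|\widehat S\|^2,\qquad \widehat S=\sum_{i=1}^n\xi_{\widehat H}(\mathbf X_i).
\end{equation}

The test is defined as follows. For a set $I\subset\{1,\dots,n\}$ of size $n_0=\lceil\eps n\rceil$ let $H_I=n_0^{-1}\sum_{k\in I}H_k$, and put
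\begin{equation}\label{eq:scores}
\xi_i=0\quad(i\in I),\qquad \xi_i=\xi_{H_I}(\mathbf X_i)\quad(i\notin I).
\end{equation}
Let $\varphi_{n,c}$ be the average of $\varphi(\xi_1,\dots,\xi_n)$ over all such sets $I$. It is a function of the midranks alone. The test rejects $H_0$ with probability $\varphi_{n,c}$.

To describe its power, suppose that the $F_j$ are continuous. The array $(F_j(X_{ij}))$ satisfies $H_0$ and has the same copulas as the data. Let $k_\alpha$ be the $(1-\alpha)$-quantile of its Kruskal--Wallis statistic. We call $\mathbb I(F_n^{KW}>k_\alpha)$ the \emph{oracle test}. For independent samples it is the classical Kruskal--Wallis test. Put
\begin{equation*}
Y_i=c^{-1/2}\,\Pi\big(F_1(X_{i1}),\dots,F_c(X_{ic})\big),\qquad H_i^0(u)=\frac1c\sum_j\mathbb I(F_j(X_{ij})\le u).
\end{equation*}
The copulas enter through
\begin{equation*}
s^2=\sum_{i<k}E\la Y_i,Y_k\ra^2,\qquad t=\sum_iE\|Y_i\|^2,\qquad v=\frac1n\sum_i\sup_u\Var H_i^0(u).
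\end{equation*}
The alternative enters through
\begin{equation*}
\mu=E\xi_H(\mathbf X_i)=c^{-1/2}\Big(\int H\,dF_j-\frac12\Big)_{1\le j\le c},\qquad
\kappa^2=\frac1c\sum_j\|F_j-H\|_\infty^2 .
\end{equation*}
We consider alternatives with
\begin{equation}\label{eq:alt}
\kappa=O\big(\|\mu\|+\sqrt s/n\big).
\end{equation}
The detection boundary of the oracle test is $\|\mu\|\asymp\sqrt s/n$. Thus (\ref{eq:alt}) covers all local alternatives $\kappa=O(\sqrt s/n)$. It also covers more distant alternatives whose size is reflected in the relative effects $\int H\,dF_j$, for example every fixed alternative with $\mu\neq0$.

\begin{theorem}\label{theo:rank}
(a) For all $n$, $c$ and $\eps$, we have $E\varphi_{n,c}=\alpha$ whenever $\mathbf X_1,\dots,\mathbf X_n$ are independent and the coordinates of each $\mathbf X_i$ have a common distribution. This distribution may have atoms and may depend on $i$.\\
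(b) Let the marginals $F_1,\dots,F_c$ be continuous and satisfy (\ref{eq:alt}). If $\eps\to0$, $s/\lambda\to\infty$ and $nv=o(s^2)$, then
\begin{equation}\label{eq:equiv}
E\big|\varphi_{n,c}-\mathbb I(F_n^{KW}>k_\alpha)\big|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
(a) Fix $I$ and condition on $(\mathbf X_k)_{k\in I}$. The vectors (\ref{eq:scores}) are then independent, centered and in $\mathbb B$, so Theorem \ref{theo:exact}(a) applies.

(b) Put $\Delta=n^2\|\mu\|^2$ and $b=s+\Delta$. Then (\ref{eq:alt}) reads $n^2\kappa^2=O(b)$. Let $I$ be uniformly distributed and independent of the data, and let $\mathcal G$ be generated by $I$ and $(\mathbf X_k)_{k\in I}$. We have $n_0=o(n)$ and $n/n_0\le\lambda=o(s)$. Since $s\le n$, also $n_0\to\infty$.

With the vectors $\nu_k$ of Lemma \ref{lem:rank}, for $i\notin I$,
\begin{equation*}
\mu':=E(\xi_i\mid\mathcal G)=\mu+\frac1{n_0}\sum_{k\in I}\nu_k,\qquad n^2E\|\mu'-\mu\|^2\le\frac{n^2\kappa^2}{n_0}=o(b).
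\end{equation*}
Put $\eta_i=\xi_i-Y_i-\mu'$ for $i\notin I$. We have $\|\xi_H(\mathbf X_i)-Y_i\|\le\kappa$, and $E(H_I(y)-H(y))^2\le1/n_0$ for every $y$. Hence
\begin{equation*}
E\sum_{i\notin I}\|\eta_i\|^2\le2n\kappa^2+2n/n_0=o(b).
\end{equation*}
Lemma \ref{lem:pert} and Theorem \ref{theo:exact}(b), averaged over $I$, now give
\begin{equation}\label{eq:step}
E\big|\varphi_{n,c}-\mathbb I(U(Y+\mu)>u_\alpha)\big|\to0,
\end{equation}
where $Y+\mu=(Y_i+\mu)_{i\le n}$ and $u_\alpha$ is the $(1-\alpha)$-quantile of $U(Y)$.

It remains to expand $\|\widehat S\|^2$. Let $S=\sum_i\xi_H(\mathbf X_i)$. Then $E\|S\|^2\le n+\Delta$, and Lemma \ref{lem:rank} gives $E\|\widehat S-S\|^2=O(v+\kappa+n\kappa^2)=o(b)$. Moreover
\begin{equation*}
(n+\Delta)(v+\kappa+n\kappa^2)=nv+O(b)+O(b^2/n)=o(b^2).
\end{equation*}
Thus $\|\widehat S\|^2=\|S\|^2+o_P(b)$.

The diagonal part of $\|S\|^2$ is $\sum\|\xi_H(\mathbf X_i)\|^2$. It differs from $\sum\|Y_i\|^2$ by at most $n\kappa=o(b)$. Since $\|Y_i\|^2=\int u^2dH_i^0-(\int u\,dH_i^0)^2$, integration by parts gives $\Var\|Y_i\|^2\le9\sup_u\Var H_i^0(u)$. So $\sum\|Y_i\|^2=t+O_P(\sqrt{nv})=t+o_P(s)$. The off-diagonal part is $2U(Y+\mu)+o_P(b)$, by Lemma \ref{lem:pert} with $I=\emptyset$, $\mu'=\mu$ and $\eta_i=\xi_H(\mathbf X_i)-Y_i-\mu$. Altogether
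\begin{equation*}
\|\widehat S\|^2=t+2U(Y+\mu)+o_P(b).
\end{equation*}
For the array $(F_j(X_{ij}))$ the same expansion holds with $\mu=0$ and $b=s$. By Lemma \ref{lem:limit}(b), the $(1-\alpha)$-quantile of $\|\widehat S\|^2$ for that array is therefore $t+2u_\alpha+o(s)$. By (\ref{eq:KW}), the oracle test rejects if and only if $U(Y+\mu)+o_P(b)>u_\alpha$. Now (\ref{eq:equiv}) follows from (\ref{eq:step}) and the last assertion of Lemma \ref{lem:pert}.
\end{proof}

In the next corollary $\eps$ is a function of $n^2/c$ alone. It tends to zero as $n^2/c\to\infty$, so slowly that eventually $\lambda\le(n^2/c)^{1/4}$. The test then depends only on $\alpha$, $n$ and $c$. Let $\bar\rho$ be the average, over $i$ and $j\ne l$, of the Spearman correlation of $X_{ij}$ and $X_{il}$.

\begin{corollary}\label{cor}
Let the marginals be continuous and satisfy (\ref{eq:alt}), and let $\limsup\bar\rho<1$. Then (\ref{eq:equiv}) holds in each of the following cases:\\
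(i) $c=o(n)$ and the copulas are otherwise arbitrary;\\
(ii) $c=o(n^2)$, the vectors have a common copula, and $cv=o(n)$;\\
(iii) $c=o(n^2)$ and the samples are independent.
\end{corollary}

\begin{proof}
We have $t=\frac n{12}(1-\frac1c)(1-\bar\rho)\asymp n$. Let $\Sigma_i$ be the covariance matrix of $Y_i$. Then
\begin{equation*}
2s^2=\tr\Big(\sum_i\Sigma_i\Big)^2-\sum_i\tr\Sigma_i^2\ge\frac{t^2}{c}-n .
\end{equation*}
For a common copula the same identity gives $2s^2\ge(1-\frac1n)t^2/c$. So in cases (i) and (ii) $s^2$ is at least a constant multiple of $n^2/c$. This implies $s/\lambda\to\infty$ and $nv=o(s^2)$. For independent samples $v\le1/c$, so (iii) is contained in (ii).
\end{proof}

\begin{remark}{\rm The condition $nv=o(s^2)$ is not used in the proof of (\ref{eq:step}). It serves only to pass from $U$ to the Kruskal--Wallis statistic. The proof of exact size applies without change to any orthogonal projection $\Pi$, that is, to every hypothesis $\Pi(F_1,\dots,F_c)=0$ of the type introduced in \cite{AA}. It also applies to scores $J(H_I)$ with a measurable function $|J|\le1$.}
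\end{remark}

\section{Limits on the number of samples}\label{sec:4}

In this section we show that the range $c=o(n^2)$ has the right order. We also show that it cannot be reached by an argument which treats the vectors one after the other. Call a test \emph{sequentially valid} if it has level $\alpha$ whenever each $\mathbf X_i$ has equal marginals conditionally on $\mathbf X_1,\dots,\mathbf X_{i-1}$. A test whose level is derived from a supermartingale with predictable bets on differences $f(X_{ij})-f(X_{il})$ is of this kind.

\begin{theorem}\label{theo:lower}
Consider any sequence of tests, possibly randomized and not necessarily based on ranks. Suppose that either\\
(a) $c/n^2\to\infty$ and the tests have level $\alpha$ for all i.i.d.\ vectors satisfying $H_0$, or\\
(b) $c/(n\ln c)\to\infty$ and the tests are sequentially valid.\\
Then there are alternatives with independent samples, continuous marginals and $\kappa=2\|\mu\|$ at which these tests have power at most $\alpha+o(1)$, while the power of the classical Kruskal--Wallis test tends to one.
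\end{theorem}

\begin{proof}
Let $\beta(y)=\operatorname{sign}(y-\frac12)$. Choose signs $z_j$ with $z_{2l}=-z_{2l-1}$, and put $z_c=0$ if $c$ is odd. Under $P_z$ let the coordinates of a vector be independent, with densities $1+\delta z_j\beta$ on $[0,1]$. Then $H$ is uniform, $\|F_j-H\|_\infty=\delta|z_j|/2$ and $\int H\,dF_j-\frac12=\delta z_j/4$. So $\kappa=2\|\mu\|\asymp\delta$. In both cases $\delta$ will satisfy
\begin{equation}\label{eq:delta}
n\delta^2\to0,\qquad n\delta^2\sqrt c\to\infty .
\end{equation}

We first treat the Kruskal--Wallis test. The sums $S_j=\sum_i(X_{ij}-\frac12)$ are independent. They satisfy $\sum_jES_j=0$, $ES_j^2=n/12+n(n-1)\delta^2z_j^2/16$ and $ES_j^4=O(n^2)$. For $S=\sum_i\xi_H(\mathbf X_i)$ we have $\|S\|^2=c^{-1}\sum S_j^2-(c^{-1}\sum S_j)^2=O_P(n)$, and Lemma \ref{lem:rank} gives $\|\widehat S-S\|^2=O_P(1/c)$. Hence, uniformly in $z$,
\begin{equation*}
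\|\widehat S\|^2=\frac n{12}+n(n-1)\|\mu\|^2+O_P(n/\sqrt c).
\end{equation*}
This also holds for $\delta=0$. By (\ref{eq:delta}) the power tends to one.

(a) Take $\delta=n^{-1}(n^2/c)^{1/8}$. Let $P'$ have independent coordinates with densities $1-z_j\beta$. The law $P_0=(P_z+\delta P')/(1+\delta)$ has uniform marginals, and $P_z^n\le(1+\delta)^nP_0^n$. So the power of the given test is at most $\alpha e^{n\delta}=\alpha+o(1)$.

(b) Take $\delta^2=(c/(n\ln c))^{1/4}/(n\sqrt c)$. Let the $z_{2l-1}$ be independent fair signs, and let $\bar P$ be the resulting mixture of the laws $P_z^n$. Under $\bar P$, given the first $k$ vectors, $X_{k+1,j}$ has density $1+\delta\pi_{kj}\beta$, where
\begin{equation*}
\pi_{kj}=\tanh\Big(\operatorname{artanh}(\delta)\sum_{i\le k}\big(\beta(X_{ij})-\beta(X_{ij'})\big)\Big).
\end{equation*}
Here $j'$ is the index paired with $j$, and $\pi_{kc}=0$ if $c$ is odd. Given $z$, the sums have expectation at most $2n\delta\le2\sqrt n$ in absolute value. By Hoeffding's maximal inequality they are all bounded by $7\sqrt{n\ln c}$, outside an event of $\bar P$-probability at most $c^{-3}$. Outside this event $\delta|\pi_{kj}|\le p:=14\delta^2\sqrt{n\ln c}$ for all $k$ and $j$.

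Define a law $\bar P_0$ recursively. If $\max_j\delta|\pi_{kj}|>p$, let $\mathbf X_{k+1}$ be uniform on the cube. Otherwise draw it from its conditional law under $\bar P$ with probability $1/(1+p)$, and from the product of the densities $1-\delta\pi_{kj}\beta/p$ with probability $p/(1+p)$. All conditional marginals under $\bar P_0$ are uniform, and $\bar P\le(1+p)^n\bar P_0$ outside the exceptional event. So for some $z$ the power is at most $\alpha e^{np}+c^{-3}$. Finally $np=14(n\ln c/c)^{1/4}\to0$.
\end{proof}

The contamination in part (a) is the argument of \cite{BS}, with the dependence between the samples in the role of the heavy tail.

\section{Auxiliary results on quadratic statistics and ranks}\label{sec:5}

The first two lemmas are deterministic. In them $C$ denotes constants which depend only on $\alpha$ and $\eps$, and not on $\lambda$, $n$, $x$ or the Hilbert space. For a function $f$ on $\mathbb B^n$ we write $f^{(i)}(x)=f(x^{(i)})$. Put
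\begin{equation*}
V_i=\sum_kh_{ik}^2,\qquad \rho_i=\frac{\sqrt{V_i}}\sigma,\qquad r_i=\frac{A_i}\sigma,\qquad \gamma_i=\frac{\sigma^{(i)}}\sigma=(1-\rho_i^2)^{1/2},
\end{equation*}
and let $\tau=(2/\lambda)^{1/10}$, so that $\tau\le1/2$. Note that $\sum_i\rho_i^2\le2$ and $|h_{ik}|/\sigma\le\min(\rho_i,\rho_k)$.

\begin{lemma}\label{lem:q}
For all $x\in\mathbb B^n$ and all $i$, we have $\rho_i\le\tau^5$ and $|q-q^{(i)}|\le C\rho_i^2$. Moreover $|q|$ is bounded by a constant $C_\alpha$ which depends only on $\alpha$.
\end{lemma}

\begin{proof}
Since $\|x_i\|\le1$, the sum $V_i$ is at most the norm of the operator $\sum_kx_k\otimes x_k$. This equals the norm of the Gram matrix, whose diagonal part has norm at most $1$ and whose off-diagonal part has Hilbert--Schmidt norm $\sqrt{2V}$. So $V_i\le1+\sqrt{2V}\le2\sigma$ and $\rho_i^2\le2/\lambda=\tau^{10}$.

The function $y\mapsto E^*\Psi((y-T(ex))/\eps)$ is the distribution function of $T(ex)$ plus $\eps$ times an independent Cauchy variable. As $E^*T(ex)^2\le1$, we get $|q|\le C_\alpha$, and the derivative of this function is at least $1/C$ on $[-C_\alpha,C_\alpha]$. Now
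\begin{equation*}
T(ex)=\gamma_iT(ex^{(i)})+r_i(ex).
\end{equation*}
The last term has second moment $\rho_i^2$, and it has mean zero given the signs other than $e_i$. Also $1-\gamma_i\le\rho_i^2$. By Taylor's formula the distribution functions belonging to $x$ and $x^{(i)}$ differ by at most $C\rho_i^2$. Hence the same is true of their quantiles.
\end{proof}

The next lemma is the main step. The function $D_iG$ is odd in $x_i$. When $r_i$ is small it is almost linear in $x_i$, by a leave-one-out expansion of the kind used in Stein's method \cite{STE}. When $r_i$ is not small the linearization fails, and the linear term can be very large. We then write the error as a multiple of $A_i=\sum_kh_{ik}$ and charge it to the \emph{other} vectors, using that $h_{ik}$ is also linear in $x_k$. This second step has no sequential counterpart.

\begin{lemma}\label{lem:key}
There are $\ell_1,\dots,\ell_n\in\mathcal L$ such that $\sum_i|D_iG-\ell_i|\le C\tau$ on $\mathbb B^n$.
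\end{lemma}

\begin{proof}
\emph{Step 1: definition of $\ell_i$.} Write $G=g(\theta)$, where $\theta=(T,Z,q)$ and
\begin{equation*}
g(y_1,y_2,y_3)=\zeta(y_1/K)\,\zeta(y_2/K)\,\Psi((y_3-y_1)/\eps).
\end{equation*}
The function $g$ and its derivatives up to order three are bounded by $C$. They vanish outside the set $\mathcal S=\{|y_1|\le2K,\ |y_2|\le2K\}$. Put $B_i=\sum_kh_{ik}A_k^{(i)}$ and
\begin{equation*}
\ell_i'=\frac{\partial_1g(\theta^{(i)})}{\sigma^{(i)}}\,A_i,\qquad
\ell_i''=\frac{2\,\partial_2g(\theta^{(i)})}{(\sigma^{(i)})^2}\,B_i .
\end{equation*}
Both are linear in $x_i$, with coefficients depending only on $x^{(i)}$. Let $\chi(r)$ be $0$ for $|r|\le\tau$, be $1$ for $|r|\ge2\tau$, and be linear in $|r|$ in between. Put $\tilde\chi(r)=\chi(r)/r$, with $\tilde\chi(0)=0$, and define
\begin{equation*}
m_i=\frac{\tilde\chi(r_i)\,D_iG}{\sigma}-\frac{\chi(r_i)\,\partial_1g(\theta^{(i)})}{\sigma^{(i)}},\qquad
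\ell_i=\ell_i'+\ell_i''+\sum_{k\ne i}h_{ik}m_i^{(k)} .
\end{equation*}
Since $h_{ik}m_i^{(k)}=\la m_i^{(k)}x_i,x_k\ra$, we have $\ell_i\in\mathcal L$. From $A_im_i=\chi(r_i)(D_iG-\ell_i')$ we obtain
\begin{equation}\label{eq:dec}
D_iG-\ell_i=(1-\chi(r_i))(D_iG-\ell_i'-\ell_i'')-\chi(r_i)\ell_i''+\sum_{k\ne i}h_{ik}\big(m_i-m_i^{(k)}\big).
\end{equation}
The three terms will be estimated by means of $d_i=\min(|r_i|,1)+\rho_i$.

\emph{Step 2: removing one vector.} Put $w_i=B_i/\sigma^2$. By the Cauchy--Schwarz inequality $|w_i|\le\rho_i\gamma_i\sqrt{Z^{(i)}}$. Expanding $A_k=A_k^{(i)}+h_{ik}$ for $k\neq i$ gives
\begin{equation}\label{eq:TZ}
T=\gamma_iT^{(i)}+r_i,\qquad Z=\gamma_i^2Z^{(i)}+2w_i+\rho_i^2+r_i^2\ \ge\ \big(\gamma_i\sqrt{Z^{(i)}}-\rho_i\big)^2 .
\end{equation}
At $\bar x^i$ the same formulas hold with $r_i,w_i$ replaced by $-r_i,-w_i$. By Lemma \ref{lem:q} we have $\gamma_i\ge1/2$. Since $\ell_i''=0$ unless $Z^{(i)}\le2K$,
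\begin{equation}\label{eq:l2}
|\ell_i''|\le C\rho_i .
\end{equation}

Suppose that $|r_i|\le1$ and that one of $\theta(x)$, $\theta(\bar x^i)$, $\theta^{(i)}$ lies in $\mathcal S$. Then (\ref{eq:TZ}) gives $|T^{(i)}|+Z^{(i)}\le C$. By (\ref{eq:TZ}) and Lemma \ref{lem:q},
\begin{equation*}
\theta(x)=\theta^{(i)}+p'+p,\qquad\theta(\bar x^i)=\theta^{(i)}+p'-p,
\end{equation*}
where $p=(r_i,2w_i,0)$, $|p|\le Cd_i$ and $|p'|\le Cd_i^2$. Taylor's formula gives $|D_iG-\nabla g(\theta^{(i)})\cdot p|\le Cd_i^3$. Further, $\ell_i'+\ell_i''=\nabla g(\theta^{(i)})\cdot(r_i/\gamma_i,2w_i/\gamma_i^2,0)$, which differs from $\nabla g(\theta^{(i)})\cdot p$ by at most $Cd_i\rho_i^2$. If none of the three points lies in $\mathcal S$, then $D_iG$, $\ell_i'$ and $\ell_i''$ vanish. Therefore
\begin{equation}\label{eq:cubic}
|D_iG-\ell_i'-\ell_i''|\le Cd_i^3\qquad\text{whenever }|r_i|\le1 .
\end{equation}
The same argument gives, for all $x$ and $k$,
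\begin{equation}\label{eq:stab}
|g(\theta)-g(\theta^{(k)})|+|\partial_1g(\theta)-\partial_1g(\theta^{(k)})|\le Cd_k ,
\end{equation}
the case $|r_k|>1$ being trivial.

\emph{Step 3: stability of $m_i$.} Let $k\ne i$, and let $x'$ be $\bar x^i$ or $x^{(i)}$. Then $|A_k(x')|\le|A_k|+2|h_{ik}|$, $V_k(x')\le V_k$ and $\sigma(x')\ge\sigma/2$. So $d_k(x')\le6d_k(x)$. We apply (\ref{eq:stab}) at $x$, $\bar x^i$ and $x^{(i)}$. It shows that $D_iG$ and $\partial_1g(\theta^{(i)})$ change by at most $Cd_k$ when $x_k$ is replaced by $0$. Under this replacement $1/\sigma$ and $1/\sigma^{(i)}$ change by at most $C\rho_k^2/\sigma$, and $r_i$ becomes
\begin{equation}\label{eq:rik}
r_i^{(k)}=(r_i-h_{ik}/\sigma)/\gamma_k .
\end{equation}
Both $f=\chi$ and $f=\tilde\chi$ satisfy $|f|\le1/\tau$, $|f'|\le2/\tau^2$ and $|rf'(r)|\le2/\tau$. Hence
\begin{equation*}
|f(r_i)-f(r_i^{(k)})|\le\frac{2\rho_k}{\tau^2}+\frac2\tau\ln\frac1{\gamma_k}\le\frac{C\rho_k}{\tau^2}.
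\end{equation*}
Combining these bounds,
\begin{equation}\label{eq:m}
\sigma\,|m_i-m_i^{(k)}|\le Cd_k/\tau^2 .
\end{equation}
If $|r_i|\le\tau/4$, then (\ref{eq:rik}) gives $|r_i^{(k)}|\le2(\tau/4+\tau^5)\le\tau$. In that case $m_i$ and all $m_i^{(k)}$ vanish.

\emph{Step 4: summation.} Every term of $D_iG$ and of $\ell_i$ contains a factor $g$, $\partial_1g$ or $\partial_2g$ evaluated at some $\theta(x')$. Here $x'$ arises from $x$ by multiplying at most two vectors by $0$ or $-1$. If $Z(x')>2K$ for all such $x'$, then all $D_iG$ and $\ell_i$ vanish at $x$, and there is nothing to prove.

Otherwise take such an $x'$ with $Z(x')\le2K$, and let $M$ be the set of modified indices. For $k\notin M$ we have $|A_k-A_k(x')|\le2\sum_{i\in M}|h_{ik}|$. Since $\sigma(x')\le\sigma$, it follows that $(\sum_{k\notin M}r_k^2)^{1/2}\le\sqrt{2K}+4$. Thus
\begin{equation*}
\sum_kd_k^2\le C,\qquad\#\{i:|r_i|>\tau/4\}\le C/\tau^2 .
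\end{equation*}
The first term in (\ref{eq:dec}) vanishes unless $|r_i|\le2\tau$. By (\ref{eq:cubic}), its absolute values sum to at most $C(2\tau+\tau^5)\sum_id_i^2\le C\tau$. The other two terms vanish unless $|r_i|>\tau/4$. For each such $i$, by (\ref{eq:l2}), (\ref{eq:m}) and the Cauchy--Schwarz inequality, they are bounded by
\begin{equation*}
C\rho_i+\frac C{\tau^2}\sum_k\frac{|h_{ik}|}{\sigma}\,d_k\le\frac{C\rho_i}{\tau^2}\le C\tau^3 .
\end{equation*}
There are at most $C/\tau^2$ such indices, so they contribute at most $C\tau$.
\end{proof}

In the next two lemmas $Y_1,\dots,Y_n$ are independent and centered, with $\|Y_i\|\le2$ and covariance operators $\Sigma_i$. We put $\Sigma=\sum_i\Sigma_i$ and assume that
\begin{equation*}
s^2=\sum_{i<k}\tr\Sigma_i\Sigma_k=\Var U(Y)=EV(Y)\to\infty .
\end{equation*}
Further, $\mu$ is a nonrandom vector, $\Delta=n^2\|\mu\|^2$, $b=s+\Delta$, and $u_\alpha$ is the $(1-\alpha)$-quantile of $U(Y)$. From here on, constants do not depend on $\eps$. The first of these lemmas uses Lindeberg's replacement argument, as in \cite{MOO,WX}.

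\begin{lemma}\label{lem:limit}
(a) $\|\Sigma\|=O(s)$, and $V(Y)/s^2\to1$ in probability.\\
(b) Every subsequence has a further subsequence along which $U(Y)/s$ converges in law to some $W$, and the conditional law of $U(eY)/s$ given $Y$ converges in probability to the same limit. The law of $W$ is continuous and has a unique $(1-\alpha)$-quantile.\\
(c) If $\Delta=O(s)$, then $\limsup_n\sup_yP(|U(Y+\mu)/s-y|\le\delta)\le C\sqrt\delta$ for all $\delta>0$.
\end{lemma}

\begin{proof}
The operator $\Sigma$ has the same norm as the block matrix $(\Sigma_i^{1/2}\Sigma_k^{1/2})_{i,k}$. The diagonal part of this matrix has norm at most $4$, and the rest has Hilbert--Schmidt norm $\sqrt2s$. So $\|\Sigma\|\le4+\sqrt2s$.

Put $M_i=\sum_{k\ne i}\la Y_i,\Sigma_kY_i\ra$. Then $M_i\le4\|\Sigma\|$ and $\sum_iEM_i=2s^2$. Since $E(V_i(Y)^2\mid Y_i)\le M_i^2+16M_i$, we get $\sum_iEV_i(Y)^2=O(s^3)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var f(Y)\le\sum_iE(f(Y)-f^{(i)}(Y))^2$ for every bounded measurable $f$. Hence $\Var V(Y)=O(s^3)$, which proves (a).

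Now let $f$ be a bounded real function with three bounded derivatives. Replacing $Y_i$ by $0$ changes $E^*f(U(eY)/s)$ by $O(V_i(Y)/s^2)$, because the first order term has mean zero in $e_i$. By the same inequality,
\begin{equation}\label{eq:conc}
\Var\big(E^*f(U(eY)/s)\big)=O(1/s).
\end{equation}

Let $\Delta=O(s)$, and replace the $Y_i$ one at a time by independent centered Gaussian vectors $\Gamma_i$ with covariances $\Sigma_i$. At the $i$-th step the statistic is affine in the $i$-th vector. Its coefficient is $S_i+(n-1)\mu$, where $S_i$ is the sum of the other centered vectors. Given $Y_i$, the variable $\la Y_i,S_i\ra$ has variance $M_i$ and fourth moment at most $3M_i^2+16M_i$. So its third absolute moment is $O(M_i\sqrt s)$. Also $\sum_iE|\la Y_i,n\mu\ra|^3\le2\Delta^{3/2}\|\Sigma\|$. Finally $E|\la\Gamma_i,y\ra|^3\le2E|\la Y_i,y\ra|^3$ for every vector $y$, by Jensen's inequality. Taylor's formula therefore gives
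\begin{equation}\label{eq:lind}
Ef(U(Y+\mu)/s)-Ef(U(\Gamma+\mu)/s)=O(s^{-1/2}).
\end{equation}

The Carbery--Wright inequality \cite{CW} states that $P(|p|\le\delta\|p\|_2)\le C\sqrt\delta$ for every nonzero polynomial $p$ of degree at most two in Gaussian variables. The constant does not depend on the number of variables, so the bound extends to $L^2$-limits. Since $\Var U(\Gamma+\mu)\ge s^2$, assertion (c) follows from (\ref{eq:lind}).

The variable $U(\Gamma)/s$ lies in the second Wiener chaos and has variance one. By \cite{NP}, each limit in law of such variables has the form $W=a_0N_0+\sum_{k\ge1}a_k(N_k^2-1)$ with independent standard normal $N_k$. The fourth moments are bounded, so $\Var W=1$. Thus one of the independent summands has a continuous law whose support is a half-line or the line. The same is then true of $W$, and its $(1-\alpha)$-quantile is unique. Relation (\ref{eq:lind}) with $\mu=0$ also applies to $eY$, which has the same covariances as $Y$. Together with (\ref{eq:conc}) this proves (b).
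\end{proof}

\begin{lemma}\label{lem:pert}
Let $I$ be a uniformly distributed subset of $\{1,\dots,n\}$ of size $n_0=o(n)$, independent of $Y$ and measurable with respect to a $\sigma$-field $\mathcal G$. Let $\xi\in\mathbb B^n$ be given by $\xi_i=0$ for $i\in I$ and $\xi_i=Y_i+\eta_i+\mu'$ for $i\notin I$, where $\mu'$ is $\mathcal G$-measurable. Suppose that, given $\mathcal G$, the pairs $(Y_i,\eta_i)$, $i\notin I$, are independent and centered, and these $Y_i$ keep their laws. Suppose also that
\begin{equation*}
n^2\|\mu'-\mu\|^2=o_P(b),\qquad \gamma:=\sum_{i\notin I}E(\|\eta_i\|^2\mid\mathcal G)=o_P(b).
\end{equation*}
Then $U(\xi)=U(Y+\mu)+o_P(b)$. If $\eps\to0$ and $s/\lambda\to\infty$, then
\begin{equation*}
\psi(\xi)-\mathbb I(U(Y+\mu)>u_\alpha)\to0\quad\text{in probability}.
\end{equation*}
Adding a term $o_P(b)$ to $U(Y+\mu)$ changes this indicator only with probability $o(1)$.
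\end{lemma}

\begin{proof}
Put $Y_i'=Y_i+\eta_i$ for $i\notin I$ and $Y_i'=0$ for $i\in I$. The conditional covariance $\Sigma'$ of $\sum Y_i'$ satisfies $\|\Sigma'\|\le2\|\Sigma\|+2\gamma=O_P(b)$. Also $n^2\|\mu'\|^2=O_P(b)$.

Consider the differences $h_{ik}(Y')-h_{ik}(Y)$, $i<k$. Those with $i,k\notin I$ are conditionally orthogonal, and their conditional second moments sum to at most $C(\|\Sigma\|\gamma+\gamma^2)=o_P(b^2)$. The others are orthogonal, and their second moments sum to at most $2s^2n_0/n$. So the sum of all differences is $o_P(b)$, and the sum of their squares is $o_P(b^2)$. Next, for $i,k\notin I$,
\begin{equation*}
h_{ik}(\xi)-h_{ik}(Y')=\la\mu',Y_i'+Y_k'\ra+\|\mu'\|^2 .
\end{equation*}
The conditional second moments of these terms sum to at most $n\|\mu'\|^2\|\Sigma'\|+n^2\|\mu'\|^4=O_P(b^2/n)$. Hence
\begin{equation}\label{eq:frob}
\sum_{i<k}\big(h_{ik}(\xi)-h_{ik}(Y)\big)^2=o_P(b^2).
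\end{equation}

With $n'=n-n_0$ we have
\begin{align*}
U(\xi)&=U(Y')+(n'-1)\Big\la\mu',\sum Y_i'\Big\ra+\binom{n'}2\|\mu'\|^2,\\
U(Y+\mu)&=U(Y)+(n-1)\Big\la\mu,\sum Y_i\Big\ra+\binom n2\|\mu\|^2 .
\end{align*}
The first terms differ by $o_P(b)$, as shown above, and so do the last terms. For the middle terms, note that $(n'-1)\mu'-(n-1)\mu$ is $\mathcal G$-measurable and has norm $o_P(\sqrt b)$. So its inner product with $\sum Y_i'$ is $o_P(b)$. Moreover $n^2\la\mu,\sum(Y_i'-Y_i)\ra^2=O_P(\Delta\gamma+\Delta\|\Sigma\|n_0/n)=o_P(b^2)$. This proves the first assertion.

For $i\notin I$ we have $A_i(\xi)=\la Y_i'+\mu',\sum_{k\ne i}Y_k'+(n'-1)\mu'\ra$, which is a sum of four conditionally orthogonal terms. Therefore
\begin{equation}\label{eq:Q}
E(Q(\xi)\mid\mathcal G)\le2E(V(Y')\mid\mathcal G)+2n^2\|\mu'\|^2\|\Sigma'\|+n^3\|\mu'\|^4=O_P(b^2).
\end{equation}
The variable $U(Y+\mu)$ has mean $(1-\frac1n)\Delta/2$ and variance at most $s^2+\Delta\|\Sigma\|$. Passing to subsequences, we may assume that the convergence in Lemma \ref{lem:limit}(b) holds, and that either $\Delta=O(s)$ or $\Delta/s\to\infty$. Let $\omega$ be the $(1-\alpha)$-quantile of $W$, so that $u_\alpha/s\to\omega$.

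Let $\Delta=O(s)$. By (\ref{eq:frob}) and Lemma \ref{lem:limit}(a), $\sigma(\xi)/s\to1$ in probability. The left side of (\ref{eq:frob}) equals $E^*(U(e\xi)-U(eY))^2$. Hence the conditional law of $T(e\xi)$ tends in probability to that of $W$. Since $\eps\to0$, we get $q(\xi)\to\omega$ in probability. Further, $T(\xi)=U(Y+\mu)/s+o_P(1)$. Both $T(\xi)$ and, by (\ref{eq:Q}), $Z(\xi)$ are tight, while $K\to\infty$. The remaining assertions now follow from (\ref{eq:psi}) and Lemma \ref{lem:limit}(c).

Let $\Delta/s\to\infty$. Then $U(Y+\mu)/\Delta\to1/2$ in probability, so the indicator tends to one, with or without a term $o_P(b)$. By (\ref{eq:frob}), $\sigma(\xi)=o_P(\Delta)$, and so $T(\xi)\to\infty$ in probability. As $|q|\le C_\alpha$, also $\psi(\xi)\to1$ in probability.
\end{proof}

The last lemma uses the notation of Section \ref{sec:3}, with continuous marginals. Put
\begin{equation*}
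\nu_k=c^{-1/2}\Big(\int(H_k-H)\,d(F_j-H)\Big)_{1\le j\le c},\qquad \bar v=\frac1n\sum_k\sup_y\Var H_k(y).
\end{equation*}
The $\nu_k$ are independent and centered, and $\nu_k=E(\xi_{H_k-H}(\mathbf X_i)\mid\mathbf X_k)$ for $i\ne k$.

\begin{lemma}\label{lem:rank}
For $S=\sum_i\xi_H(\mathbf X_i)$ we have
\begin{equation*}
E\|\widehat S-S\|^2\le9\bar v+3\sum_kE\|\nu_k\|^2 .
\end{equation*}
Here $\bar v\le2v+2\kappa$ and $E\|\nu_k\|^2\le\kappa^2$. For independent samples, $\bar v\le1/c$ and $E\|\nu_k\|^2\le\kappa^2/c$.
\end{lemma}

\begin{proof}
With $a_{ik}=\xi_{H_k-H}(\mathbf X_i)$,
\begin{equation*}
\widehat S-S=\frac1n\sum_{i\ne k}(a_{ik}-\nu_k)+\frac1n\sum_ka_{kk}+\frac{n-1}n\sum_k\nu_k .
\end{equation*}
For $i\ne k$, the vector $a_{ik}-\nu_k$ has conditional mean zero given either $\mathbf X_i$ or $\mathbf X_k$. Its second moment is at most $E\|a_{ik}\|^2\le\int\Var H_k\,dH$. So the first term has second moment at most $2\bar v$.

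Let $u_1\le\dots\le u_c$ be the ordered values of $H(X_{k1}),\dots,H(X_{kc})$. By convexity (in case of ties) and the usual formula for the Cram\'er--von Mises statistic,
\begin{equation*}
\|a_{kk}\|^2\le\frac1c\sum_j\Big(u_j-\frac{2j-1}{2c}\Big)^2=\int(H_k-H)^2dH-\frac1{12c^2}.
\end{equation*}
So the second term has second moment at most $\bar v$. This proves the first inequality.

By integration by parts, the $j$-th coordinate of $-\sqrt c\,\nu_k$ is the centered version of $c^{-1}\sum_l(F_j-H)(X_{kl})$. Its variance is at most $\|F_j-H\|_\infty^2$, and at most $\|F_j-H\|^2_\infty/c$ for independent samples. Finally, $E(H_k(y)-H_k^0(H(y)))^2\le c^{-1}\sum_j|F_j(y)-H(y)|\le\kappa$, which gives $\bar v\le2v+2\kappa$. For independent samples $H_k(y)$ is an average of $c$ independent variables with values in $[0,1]$, so $\bar v\le1/c$.
\end{proof}

\end{document}
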